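# How many installments does a divisible workload need? Tight bounds for one-port star platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much can be lost by sending at most $k$ chunks to each worker. The platform is a heterogeneous one-port star with affine communication costs, linear computation costs and no return messages. Let $m(s)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $s$. Our main result is that, without communication-computation overlap, the worst-case ratio between the best makespan with $k$ chunks per worker and the optimal makespan is exactly $m(k)/(m(k)-1)$. This is $e/(e-1)$ for one chunk and less than $1.18$ for three. The upper bound holds for every workload size and for arbitrary latencies. When latencies vanish, a closed-form round-robin schedule achieves it. We also show that the worst-case ratio is $1+1/m(k-1)$ without overlap if each worker must keep its share of the load, and $1+1/k$ with overlap.

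**Keywords:** scheduling, divisible loads, installments, worst-case analysis, renewal function

## 1 Introduction

A divisible workload can be cut into independent chunks of arbitrary sizes [5]. On a star platform, a master sends these chunks to $p$ workers, one message at a time. Sending the share of a worker in several installments lets all workers start early, but each message pays a latency and makes the schedule harder to compute and to run.

Beaumont, Legrand and Robert [3] designed a periodic schedule that is asymptotically optimal, using a number of rounds that grows with the workload. Their simulations suggest that far fewer rounds may do. Without overlap, and with a low communication-to-computation ratio, the multi-installment heuristic stops improving after three to five rounds. This raises the following question. *If each worker receives at most $k$ chunks, how far from the optimal makespan can we be forced to stay, over all platforms and all workloads?*

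We answer it exactly. The answer involves the function

$$m(s)=\sum_{j=0}^{\lfloor s\rfloor}\frac{(j-s)^j}{j!}\,e^{s-j}\qquad(s\ge 0),$$

which is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $s$. For one-port stars with affine communication costs and linear computation costs, the worst-case ratios are as follows.

| Model | Ratio | $k=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| No overlap | $\rho_k=\frac{m(k)}{m(k)-1}$ | 1.582 | 1.272 | 1.176 | 1.130 | 1.103 |
| No overlap, prescribed shares | $1+\frac1{m(k-1)}$ | 2 | 1.368 | 1.214 | 1.150 | 1.115 |
| Overlap | $1+\frac1k$ | 2 | 1.5 | 1.333 | 1.25 | 1.2 |

The first line is the main result, and its difficulty lies in the latencies. Without them, we can compare a schedule with the steady-state linear program of [3]. With them, this program can be arbitrarily optimistic, and the optimum is NP-hard to compute [9]. We therefore transform an *arbitrary* schedule into one with at most $k$ chunks per worker. It turns out that latencies do not worsen the constant.

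Section 2 sets up the model, and Section 3 discusses earlier work. Section 4 treats linear costs and gives the lower bound. Section 5 treats affine costs, first without overlap and then with overlap. We conclude in Section 6.

## 2 Models

### 2.1 Platforms and schedules

We use the model of [3]:

1. The master does not compute, and it sends one message at a time.
2. Sending a chunk of size $\alpha$ to worker $P_i$ takes time $g_i+\alpha G_i$, with $g_i\ge0$ and $G_i>0$.
3. Processing this chunk takes time $\alpha w_i$, with $w_i>0$, and can start once the chunk has been entirely received.
4. *Without overlap*, a worker does not compute during a reception, latency included. *With overlap*, it may.

Memory is unlimited and no results are returned. The *share* of a worker is the total size of its chunks.

A schedule has *$k$ installments* if each worker receives at most $k$ messages. It has *$k$ rounds* if its sequence of messages splits into $k$ blocks, none of which contains two messages to the same worker. The second property implies the first.

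For a workload $W$, let $T^*(W)$ be the infimum of the makespans of all schedules, and let $T_k(W)$ be the infimum over schedules with $k$ installments. There is no overlap until Section 5.3.

### 2.2 Reading a schedule backwards

Given a deadline $T$, we call *height* $z$ the instant $T-z$. Set

$$r_i=\frac{G_i}{G_i+w_i},\qquad h_i=(1-r_i)\,g_i .$$

We omit the index $i$ when discussing a single worker. A chunk of size $\alpha$ keeps its worker active for a time $d=g+\alpha(G+w)$, and it occupies the port for a time $g+\alpha G=h+rd$. We number the messages of a worker by increasing height, that is, from the last one sent to the first.

A *plan* of height $T$ gives each worker a list of *levels* $0=b_0\le b_1\le\dots\le b_n=A$. It assigns to the $l$-th message a subinterval of $[0,T]$ of length

$$L_l=h+r(b_l-b_{l-1})$$

whose upper end is at least $b_l$. All intervals have disjoint interiors, and those of each worker come in increasing order.

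**Lemma 1.** *A schedule of makespan $T$ yields a plan of height $T$ in which $(A_i-n_ig_i)/(G_i+w_i)$ is the share of $P_i$. Conversely, a plan of height $T$ yields a schedule of makespan at most $T$ in which $P_i$ receives at most $n_i$ messages and has at least this share.*

*Proof.* Given a schedule, let $b_l$ be the total activity of messages $1,\dots,l$ of the worker. This activity takes place after the start of message $l$, so the upper end of that message is at least $b_l$.

Given a plan, delete the messages with $b_l-b_{l-1}\le g$. Their sizes would be nonpositive, so the deletion cannot decrease the share or increase the remaining levels. Let each worker compute whenever it has data and is not receiving. Its last period of uninterrupted activity starts with some message $l$ and lasts at most $b_l$. Hence it ends by time $T$. □

**Remark.** This proof lets a worker suspend a computation to receive a message, but suspension is never needed. Fix $T$, the sequence of receivers and the shares. Send the messages back to back from time 0, and choose feasible sizes that minimize the sum of the start times. If some reception finds unprocessed data, then so does one whose preceding message to that worker is nonempty. The level constraint of this reception is slack. Moving a little load from the preceding message to this one keeps the schedule feasible and decreases the sum, a contradiction.

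### 2.3 The renewal function

Extend $m$ by $0$ on the negative reals. Then $m$ is the renewal function of the uniform law [6, Ch. XI]. It is continuous and strictly increasing on $[0,\infty)$, where it satisfies

$$m(s)=1+\int_{s-1}^s m(t)\,dt .$$

Moreover, $m(s)=2s+2/3+o(1)$, so that $\rho_k=1+1/(2k)+O(1/k^2)$.

Fix $k\ge1$, and put $\delta=1/(m(k)-1)$ and $y(s)=\delta\,m(s)$. For $0\le s\le s'$, the renewal equation gives

$$\int_{s-1}^{s}\bigl(y(s)-y(t)\bigr)\,dt=\delta, \tag{1}$$

$$\int_{s}^{s'}\bigl(y(t)-y(t-1)\bigr)\,dt=y(s')-y(s). \tag{2}$$

These two identities would hold for any $\delta>0$. Our choice of $\delta$ also gives

$$y(k)=1+\delta=\rho_k,\qquad \int_{k-1}^{k}y(t)\,dt=1. \tag{3}$$

## 3 Related results

We discuss single-round and multi-round results in turn. See [2] for a broader survey.

### 3.1 Single-round algorithms

With linear costs, it is optimal to serve the workers by nondecreasing $G_i$ [3]. The load processed in one time unit is then

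$$\sum_i\frac{r_i}{G_i}\prod_{j<i}(1-r_j).$$

This is the expected maximum of independent variables equal to $1/G_i$ with probability $r_i$, and to $0$ otherwise. Hence the special case $k=1$, $g_i=0$ of our bound is an instance of the $e/(e-1)$ correlation gap of Agrawal, Ding, Saberi and Ye [1]. With affine costs, the scheduling problem is NP-hard even for one round [9].

### 3.2 Multi-round algorithms

Bharadwaj, Ghose and Mani [4] introduced multi-installment distribution, with recurrences for the chunk sizes in a fixed cyclic order under linear costs. Identity (2) can be viewed as a continuous analogue of such recurrences. Yang, van der Raadt and Casanova [10] handle affine costs, and optimize the number of rounds within a restricted family of schedules. On linear networks with linear costs, Gallet, Robert and Vivien [7] show that no finite number of installments is optimal, although their simulations exhibit little gain from extra installments.

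The periodic schedule of [3] has makespan $T^*+O(\sqrt{T^*})$. It uses $\Theta(\sqrt{T^*})$ rounds, and its error term depends on the latencies. When latencies vanish, the same argument with $k$ periods gives the ratio $1+1/k$. A loss of this kind is also familiar from lot streaming in flow shops [8].

To our knowledge, the worst-case ratio $T_k/T^*$ has not been determined before. In particular, we know of no earlier bound that is uniform in the latencies and in the workload.

## 4 Tight bounds for linear costs

In this section, all the $g_i$ are zero.

### 4.1 A round-robin schedule

Let $x_i$ be the fraction of time during which the master sends to $P_i$. As in [3], the throughput of any schedule is at most

$$n^*=\max\Bigl\{\sum_i \frac{x_i}{G_i}\ :\ 0\le x_i\le r_i,\ \sum_i x_i\le1\Bigr\}.$$

Sort the workers so that $G_1\le\dots\le G_p$, and take an optimal solution, obtained by filling the $x_i$ greedily in this order. Let $u_i=1-(x_1+\dots+x_i)$ and $I_i=[u_i,u_i+x_i]$. For $j=0,\dots,k-1$, give each $P_i$ with $x_i>0$ a message occupying the heights

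$$[\,y(u_i+j),\ y(u_i+x_i+j)\,].$$

These intervals lie in $[0,\rho_k]$ and have disjoint interiors. By (2), the lengths of the messages of $P_i$ telescope, and the level reached by the message of index $j$ is

$$\frac1{r_i}\int_{I_i}y(t+j)\,dt\ \le\ y(u_i+x_i+j).$$

We thus have a plan of height $\rho_k$.

Let $v(t)=1/G_i$ on $I_i$, and $v(t)=0$ on the rest of $[0,1]$. Both $v$ and $y$ are nondecreasing. By Chebyshev's integral inequality and (3), the total load is

$$\int_0^1 v(t)\,y(t+k-1)\,dt\ \ge\ \int_0^1v(t)\,dt=n^*.$$

Scaling the schedule gives the first result.

**Theorem 1.** *Assume zero latencies and no overlap. For every platform and every $W$, the above $k$-round schedule, suitably scaled, processes $W$ in time at most $\rho_kW/n^*\le\rho_kT^*(W)$. Each round serves the same workers, by nondecreasing $G_i$.*

### 4.2 A matching lower bound

Take $p=q+1\ge2$ identical workers with $G=1$ and $w=q$. Then $n^*=1$. Letting $k$ grow in Theorem 1 shows that $T^*(W)=W$.

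Consider a schedule of makespan $T$ with $N\le kp$ messages, in any order. We may send them back to back from time 0. Number all of them by increasing height, and let $Q_j$ be the upper end of message $j$. Thus $Q_j$ equals $T-W$ plus the total size of messages $1,\dots,j$, and $Q_N=T$. Put $Q_j=0$ for $j\le0$.

Among messages $1,\dots,j$, those of a given worker have total size at most $Q_l/p$, where $l$ is the largest of their indices. These indices $l$ are distinct for distinct workers. Therefore

$$Q_j\le T-W+\frac1p\sum_{l=0}^{q}Q_{j-l},\qquad\text{that is,}\qquad Q_j\le\frac pq(T-W)+\frac1q\sum_{l=1}^{q}Q_{j-l}.$$

Since $m$ is nondecreasing, the renewal equation gives $m(j/q)\ge1+\frac1q\sum_{l=1}^q m((j-l)/q)$ for $j\ge1$. By induction,

$$Q_j\le\frac pq\,(T-W)\,m(j/q). \tag{4}$$

For $j=N$, this yields $T/W\ge\mu_p/(\mu_p-1)$, where $\mu_p=\frac pq\,m(kp/q)$ tends to $m(k)$.

**Theorem 2.** *Assume no overlap. On the homogeneous platform with $g=0$, $G=1$ and $w=p-1$, every schedule with at most $kp$ messages in total has makespan at least $(\rho_k-o(1))\,T^*(W)$, as $p\to\infty$ with $k$ fixed.*

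## 5 Tight bounds for affine costs

We now allow arbitrary latencies. The schedule of Section 4.1 no longer suffices, because a useful worker may be unable to afford $k$ latencies.

### 5.1 No overlap

We start from an arbitrary schedule. We discard empty messages and unused workers, and choose the time unit so that the makespan is 1. Lemma 1 gives a plan of height 1, which we transform in two steps. We first move some load towards faster links. We then rebuild the plan from the bottom up, with at most $k$ messages per worker.

#### Port time above a given height

Given the levels of a worker, call $b_l-L_l$ the *foot* of its $l$-th message. The interval of that message cannot extend below its foot. Feet are nondecreasing in $l$, because

$$b_{l+1}-L_{l+1}\ge b_l-h\ge b_l-L_l .$$

Let $f_i$ be the foot of the top message of $P_i$. For $z\ge0$, define

$$\Lambda(z)=\sum_l\min\bigl(L_l,\ (b_l-z)^+\bigr).$$

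This is a lower bound on the port time used by the worker above height $z$. Hence

$$\sum_i\Lambda_i(z)\le(1-z)^+. \tag{5}$$

The $l$-th term of $\Lambda(z)$ is at least $r$ times the length of $[b_{l-1},b_l]\cap[z,\infty)$. It equals $L_l$ when $z$ is at most the foot. In particular,

$$\Lambda_i(z)\ge r_i(A_i-z),\qquad\text{and}\qquad \Lambda_i(z)\ge h_i+r_i(A_i-z)\ \text{ if } z\le f_i. \tag{6}$$

#### Redistributing the load

For $t\le1$, put $X(t)=y(k-1+\max(t,0))$. This function is nondecreasing, it is constant for $t\le0$, and $\int_0^1X=1$. Consequently,

$$1-X(u)\le\int_u^1\bigl(X(t)-X(u)\bigr)\,dt\qquad\text{for all }u\le1. \tag{7}$$

We renumber the workers one at a time, starting from $u_1=1-\sum_ir_i$, which may be negative. At step $i$:

- if some unnumbered worker has $f\le X(u_i)$, we take it as $P_i$ and call it *easy*;
- otherwise, we take as $P_i$ an unnumbered worker with the largest $G$ and call it *hard*.

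We then set $u_{i+1}=u_i+r_i$, so that $u_{p+1}=1$. By construction,

$$P_j\text{ hard and } i\ge j\quad\Longrightarrow\quad f_i>X(u_j)\ \text{ and }\ G_i\le G_j. \tag{8}$$

Let $I_i=[u_i,u_{i+1}]$, and let $X_i$ be the mean of $X$ over $I_i$. Put $M_i=X_i$ if $P_i$ is hard, and $M_i=\max(A_i,X_i)$ if it is easy. Starting from $D_0=0$, define new top levels $A_i'$ and *debts* $D_i$ by

$$A_i'=\min\bigl(M_i,\ A_i+D_{i-1}/r_i\bigr),\qquad D_i=D_{i-1}+r_i(A_i-A_i').$$

The debt is the port time taken from some workers and not yet given to others. It is nonnegative, and the definitions give three facts:

- **(F1)** If $A_i'<A_i$, then $P_i$ is hard and $A_i'=X_i$.
- **(F2)** If $D_i>0$, then $A_i'\ge X_i$.
- **(F3)** If $A_i'>X_i$, then $P_i$ is easy and $A_i'=A_i$.

The *template* of $P_i$ is the list of its levels $b_l$ with $l<n_i$ and $b_l<A_i'$, followed by $A_i'$. All its messages are original ones, except possibly the top one. Let $\Lambda_i'$ be the function $\Lambda$ of the template, and let

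$$B_i(z)=\Lambda_i(z)+r_i(A_i'-A_i).$$

**Lemma 2.**

*(a) The final debt $D_p$ is zero.*

*(b) $\sum_iA_i'/(G_i+w_i)\ge\sum_iA_i/(G_i+w_i)$.*

*(c) If $D_{j-1}=0$ and $0\le z\le X(u_j)$, then $\Lambda_i'(z)\le B_i(z)$ for all $i\ge j$, and $\sum_{i\ge j}B_i(z)\le(1-z)^+$.*

*Proof.* (a) Suppose that $D_p>0$, and let $j$ be the largest index with $D_{j-1}=0$. By (F1), $z=X(u_j)$ satisfies $z\le A_j'<A_j\le1$. Using (6), (5), (7) and (F2) in turn,

$$\sum_{i\ge j}r_i(A_i-z)\le1-z\le\int_{u_j}^1(X-z)\le\sum_{i\ge j}r_i(A_i'-z).$$

Thus $D_p\le0$, a contradiction.

(b) The difference between the two sides is $\sum_ir_i(A_i'-A_i)/G_i$. By (F1) and (a), each unit of debt is created by a hard worker $P_j$ and repaid by a later worker $P_i$. By (8), $1/G_i\ge1/G_j$, so the difference is nonnegative.

(c) Let $i\ge j$. If $A_i'=A_i$, there is nothing to prove.

If $A_i'<A_i$, then $A_i'=X_i\ge z$. Each removed or truncated message lowers $\Lambda_i(z)$ by at least $r_i$ times the activity removed, as required.

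If $A_i'>A_i$, then $D_{i-1}>0$, so one of $P_j,\dots,P_{i-1}$ is hard. By (8), $f_i>z$. The top message was therefore counted in full in $\Lambda_i(z)$, and its length grows by $r_i(A_i'-A_i)$.

Finally, $\sum_{i\ge j}r_i(A_i'-A_i)=D_{j-1}-D_p=0$, so the last claim follows from (5). □

#### Rebuilding the plan

From now on, $b_0,\dots,b_n$ and $L_1,\dots,L_n$ refer to the template of a worker. The procedure maintains a current height $z=y(s)$, starting from $s=0$. For each worker $P_i$, it maintains:

- an index $l$, initially $\max(1,n-k+1)$;
- a current level $a$, initially $0$;
- a date $\sigma$, initially $u_i-1$.

The worker is *done* when $l=n+1$. Otherwise it is *on track* if $a=b_{l-1}$, and *late* if $a<b_{l-1}$.

To *raise* a worker to a level $c\ge a$ is to give it the interval $[z,\ z+h+r(c-a)]$, set $a=c$, increment $l$, and move $z$ to the end of the interval. This is legal if $z+h+r(c-a)\ge c$, in which case we call $c$ *reachable*. Since $r<1$, every level between $a$ and a reachable level is reachable.

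Let $Y_i(s)$ be the mean of $y$ over $[s,s+r_i]$. Until all workers are done, apply the first rule that is applicable:

1. If $b_l$ is reachable for some worker that is not done, raise it to $b_l$.
2. If $s<k-1$ and some late worker $P_i$ has $\sigma\le s-1$, set $\sigma=s$ and raise it to $Y_i(s)$.
3. If $s\ge k-1$ and some late worker has $l<n$, raise it to $z$.
4. Otherwise, leave the port idle and increase $z$ until one of the previous rules applies.

We check that this builds a plan. A worker that is on track is served only by Rule 1, and stays on track until it is done. So, while $s<k-1$, a late worker has been served only by Rule 2, and

$$a=Y_i(\sigma). \tag{9}$$

This also holds initially, because $y$ vanishes on the negative reals. By (2), the message created by Rule 2 has length at least

$$r_i\bigl(Y_i(s)-Y_i(s-1)\bigr)=y(s+r_i)-y(s). \tag{10}$$

It therefore ends at a height of at least $y(s+r_i)\ge Y_i(s)$, and is legal. Rule 3 is legal because $a\le z$ at all times. Under Rules 2 and 3, $b_l$ is not reachable, so the new level is below $b_l$ and the worker stays late.

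After its $j$-th service by Rule 2, a worker has $\sigma\ge\max(u_i,0)+j-1$. This rule thus serves it at most $k-1$ times. Since a late worker starts with $l=n-k+1$, the message of index $n$ is always created by Rule 1.

Idle periods end, because $b_l$ is reachable once $z\ge b_l$. The procedure therefore terminates with a plan in which $P_i$ has top level $A_i'$. It has at most $k$ messages, and no more than it had originally.

#### Bounding the height

Let $R_i$ be the total length of the messages that $P_i$ has yet to be given. It is zero if $P_i$ is done. Otherwise,

$$R_i=\sum_{j\ge l}L_j+r_i(b_{l-1}-a).$$

**Lemma 3.** *Suppose that the port is idle at height $z$ and that $P_i$ is not done. Then:*

*(a) the top foot of its template exceeds $z$; in particular, $A_i'>z$ and $\Lambda_i'(z)>0$;*

*(b) for $0\le\zeta\le z$, we have $R_i\le\Lambda_i'(\zeta)+r_i(\zeta-a)^+$, and the last term can be omitted if $P_i$ is on track;*

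*(c) $R_i\le A_i'-z+h_i$.*

*Proof.* Since $b_l$ is not reachable,

$$L_l+r_i(b_{l-1}-a)<b_l-z. \tag{11}$$

So the feet of messages $l,\dots,n$ exceed $z$, which proves (a). It also gives $\Lambda_i'(\zeta)\ge\sum_{j\ge l}L_j+r_i(b_{l-1}-\zeta)^+$. Hence

$$R_i\le\Lambda_i'(\zeta)+r_i\bigl(\min(b_{l-1},\zeta)-a\bigr),$$

which proves (b). Original messages satisfy $L_j\le b_j-b_{j-1}$, and the top one satisfies $L_n\le b_n-b_{n-1}+h_i$. Adding these bounds for $j>l$ to (11) proves (c). □

The next lemma says that the port is idle only when there is room for everything that remains.

**Lemma 4.** *If the port is idle at height $z=y(s)$ and some worker is not done, then $\sum_iR_i\le\rho_k-z$.*

*Proof.* **Case 1: $s<k-1$.** Consider the intervals $[\sigma_i,\sigma_i+r_i]$ of the late workers. Those with their initial value of $\sigma_i$ are the intervals $I_i-1\subset(-\infty,0]$. By (10), each of the others lies in $[0,s]$ and is mapped by $y$ into the last message given to its worker. So these intervals have disjoint interiors. Since Rule 2 does not apply, they all lie in $[s-1,s]$. By (9) and (1),

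$$\sum_{P_i\text{ late}}r_i(z-a_i)=\sum_{P_i\text{ late}}\int_{\sigma_i}^{\sigma_i+r_i}\bigl(y(s)-y(t)\bigr)\,dt\le\delta .$$

We have $z<y(k-1)\le\min(1,X(u_1))$. Lemma 2(c) with $j=1$ gives $\sum_i\Lambda_i'(z)\le1-z$. By Lemma 3(b), $\sum_iR_i\le1-z+\delta=\rho_k-z$.

**Preparation for the other cases.** Now let $x=s-k+1\ge0$. Every $A_i'$ is at most $\rho_k$, so Lemma 3(a) gives $x<1$, and $z=X(x)$. Put $Z(t)=y(k-2+t)$, which is at most $X(0)$ for $t\le1$.

Since Rule 3 does not apply, each late worker $P_i$ has been served exactly $k-1$ times. If Rule 3 was used for it, then $a\ge X(0)$. Otherwise $a=Y_i(\sigma)$ with $\sigma\ge u_i+k-2$. In both cases, $a$ is at least the mean of $Z$ over $I_i$. By Lemma 3(b), every worker satisfies

$$R_i\le\Lambda_i'(\zeta)+\int_{I_i}(\zeta-Z)\qquad\text{for }X(0)\le\zeta\le z. \tag{12}$$

Let $q$ be the number of indices $i\le p$ with $u_i\le x$, so that $u_{q+1}>x$. Suppose that $i\le q$ and $A_i'>X_i$. By (F3), the template is unchanged and $f_i\le X(u_i)\le z$, so $P_i$ is done by Lemma 3(a). If $i<q$ and $A_i'\le X_i$, then $A_i'\le z$, and again $P_i$ is done. Thus all workers before $P_q$ are done, and if $P_q$ is not done then $A_q'\le X_q$.

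**Case 2: $q=0$, or $P_q$ is done and $D_q=0$.** Lemma 2(c) with $j=q+1$ gives $\sum_{i>q}\Lambda_i'(z)\le(1-z)^+$. The left side is positive by Lemma 3(a), so $z<1$. By (12) and (1),

$$\sum_iR_i\le1-z+\int_x^1(z-Z)\le1-z+\delta=\rho_k-z .$$

**Case 3: $q\ge1$, and either $P_q$ is not done or $D_q>0$.** Let $j\le q$ be the largest index with $D_{j-1}=0$. We claim that $P_j$ is hard. If $D_j>0$, this follows from (F1). Otherwise $j=q$, $A_q'=A_q$ and $P_q$ is not done. Lemma 3(a) then gives $f_q>z\ge X(u_q)$, so $P_q$ is hard.

Put $\zeta=X(u_j)\le z$. By (8), $f_i>\zeta$ for all $i\ge j$, and in particular $\zeta<1$. By (6),

$$B_i(\zeta)\ge h_i+r_i(A_i'-\zeta)\qquad(i\ge j).$$

For $j\le i<q$ we have $D_i>0$, so (F2) gives $B_i(\zeta)\ge\int_{I_i}(X-\zeta)$. On the other hand, Lemma 2(c) and (7) give $\sum_{i\ge j}B_i(\zeta)\le\int_{u_j}^1(X-\zeta)$. Subtracting the terms $j,\dots,q$, we obtain

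$$\sum_{i>q}\Lambda_i'(\zeta)\le\sum_{i>q}B_i(\zeta)\le\int_{u_{q+1}}^1(X-\zeta)+r_q(X_q-A_q')-h_q .$$

By (2), $\int_{u_{q+1}}^1(X-Z)=\rho_k-X(u_{q+1})$. Together with (12), this yields

$$\sum_{i>q}R_i\le\rho_k-X(u_{q+1})+r_q(X_q-A_q')-h_q. \tag{13}$$

If $P_q$ is done, then $D_q>0$, so $A_q'\ge X_q$. The right side of (13) is then at most $\rho_k-z$.

If $P_q$ is not done, then $A_q'\le X_q\le X(u_{q+1})$. Adding Lemma 3(c) to (13) gives

$$\sum_iR_i\le\rho_k-z+\bigl[(1-r_q)A_q'+r_qX_q-X(u_{q+1})\bigr]\le\rho_k-z. \qquad\square$$

We can now conclude. If the procedure has an idle period, let $z_0$ be the end of the last one. Letting $z$ tend to $z_0$ in Lemma 4 shows that the final height, $z_0+\sum_iR_i$, is at most $\rho_k$.

If there is no idle period, the final height is $y(0)=\delta$ plus the total length of the messages. No worker has more messages than originally, and $\sum_ir_iA_i'=\sum_ir_iA_i$ by Lemma 2(a). So this total length is at most 1, and the final height is again at most $\rho_k$.

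By Lemmas 1 and 2(b), and because no message count has increased, the resulting schedule processes at least the original load. We shrink chunks to remove any excess. Together with Theorem 2, this proves the main result.

**Theorem 3.** *Assume no overlap, and let $g_i\ge0$, $G_i>0$ and $w_i>0$ be arbitrary. For every $k\ge1$, any schedule of makespan $T$ can be transformed into a schedule with $k$ installments that processes the same workload in time at most $\rho_kT$. No worker receives more messages than before. Moreover,*

$$\sup_{\text{platforms},\ W}\ \frac{T_k(W)}{T^*(W)}=\rho_k=\frac{m(k)}{m(k)-1}.$$

### 5.2 No overlap, prescribed shares

Suppose now that each worker must keep its share. We skip the redistribution: we take $A_i'=A_i$, number the workers arbitrarily, and define the $u_i$ as before. We run the same procedure with $\delta=1/m(k-1)$, so that $y(k-1)=1$.

By Lemma 3(a), the port can be idle only at heights below 1, where $s<k-1$. Case 1 of Lemma 4 applies there, with (5) in place of Lemma 2(c). The final height is therefore at most $1+\delta$, and no share decreases.

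For the lower bound, use the platform of Section 4.2, where $q=p-1$, with all shares equal to $W/p$. Round-robin distribution of small equal chunks approaches the makespan $W$. In a schedule with $k$ installments, the top message of every worker has upper end at least $W$. The lowest of these $p$ messages has index at most $(k-1)p+1$. By (4),

$$W\le\frac pq\,(T-W)\ m\!\left(\frac{(k-1)p+1}{q}\right).$$

Letting $p$ grow, we obtain the following result.

**Theorem 4.** *Assume no overlap and arbitrary latencies. Any schedule of makespan $T$ can be transformed into a schedule with $k$ installments and the same shares, of makespan at most $(1+1/m(k-1))\,T$. No smaller constant is valid for all platforms.*

### 5.3 With overlap

This case is much simpler. Cut $[0,T]$ into $k$ equal windows, and group the messages by the window in which they end. Within a group, merge the messages that go to the same worker. Send the merged messages back to back, from the original start of the group.

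The group ends no later than before, so each unit of load arrives at most $T/k$ later than before. Delaying all computations by $T/k$ gives a valid schedule with $k$ rounds.

Conversely, take a single worker with $g=0$ and $G=w=1$. Small equal chunks show that $T^*(W)=W$. With at most $k$ chunks, one of them has size $\alpha\ge W/k$. This chunk and all earlier ones must be sent before it and all later ones can be processed. The makespan is therefore at least $W+\alpha$.

**Theorem 5.** *Assume overlap and arbitrary latencies. Any schedule of makespan $T$ can be transformed into a schedule with $k$ rounds and the same shares, of makespan at most $(1+1/k)\,T$. The supremum of $T_k(W)/T^*(W)$ is $1+1/k$.*

## 6 Conclusion

We have determined the worst-case cost of limiting the number of installments on one-port stars with affine communication costs. Three consequences stand out:

- The number of installments needed for a given accuracy is bounded independently of the platform and of the workload. Without overlap, three installments suffice to come within 18% of the optimum, and five within 11%.
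- Neither heterogeneity nor latencies worsen the ratio. The extremal platforms are homogeneous, have no latency, and exactly saturate the port of the master.
- In the worst case, reaching the ratio $1+\varepsilon$ takes about $1/(2\varepsilon)$ installments without overlap, and about $1/\varepsilon$ with overlap.

Two questions remain. First, with latencies, Theorem 3 bounds the number of messages per worker but does not arrange them into $k$ common rounds. We do not know whether $\rho_k$ is still achievable under this stronger requirement when $k\ge2$. Second, Theorem 3 starts from an existing schedule. A direct construction for affine costs, as explicit as that of Theorem 1, would be useful.
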